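# Entropy Critics: Feature Lower Bounds for Information-Directed Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-Directed Actor-Critic (IDAC) minimizes the occupancy information ratio (OIR) using a cost critic and an entropy critic, both linear in a fixed set of state features. Its guarantee of near-global optimality requires the critics to bias the policy gradient only slightly. We study how many features this takes. We construct rapidly mixing problems, with a convex set of occupancy measures and $k=O(\log^2|\mathcal S|)$ policy parameters, on which one feature makes the cost critic exact. Yet for every choice of up to $0.99(|\mathcal S|-1)$ features, there is a cost for which IDAC almost surely fails to converge to within $1/\mathrm{poly}(k)$ of optimality. At a fixed accuracy $\varepsilon$, it can need $k^{\Omega(\varepsilon^{-1/8})}$ features. For a well-conditioned family of low-rank problems, we prove matching bounds of $k^{\Theta(\log(1/\varepsilon))}$. The proofs rest on a converse to the usual bias estimate: on these problems, a fixed entropy critic cannot give accurate gradients unless it is itself accurate.

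## 1. Introduction

The entropy of the state occupancy measure is a standard measure of exploration in reinforcement learning [7]. Suttle, Koppel, and Liu [19] divide average cost by this entropy, shifted by a constant, to obtain the OIR. Building on [22], they show that its stationary points are globally optimal when the attainable occupancy measures form a convex, regularly parameterized set. They also show that IDAC converges to a neighborhood of the optimum if the gradient bias caused by its linear critics is small, and they appeal to expressive features to make it small. The number of features needed is left open, although it decides whether the guarantee scales beyond the tabular setting.

There are two reasons to hope that few features suffice. First, occupancy measures in low-rank Markov decision processes (MDPs) lie in a low-dimensional linear space [1, 8]. Second, an actor with $k$ parameters sees only $k$ linear functionals of the critic's error. An inaccurate critic can therefore give exact gradients, as it does with policy-dependent compatible features [10, 20]. For fixed features, existing analyses carry the bias as an error term or bound it by assumption, both for ordinary costs [3] and for general utilities [23]. Recent guarantees for concave utilities in linear MDPs [13] use a different design, which adds the policy-dependent reward to the value estimate explicitly.

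We know of no earlier lower bound on the size of an entropy critic. The closest results are of two kinds. In information geometry, a family that is both convex and exponential must come from a partition of the sample space [14, 15, 16]. In approximation theory, spectral arguments limit what a fixed linear space can represent [2, 9], including matrices of log-probabilities [5]. We use such an argument below. Neither line of work controls gradient bias or the iterates of an actor.

**Main Contributions.** (1) On a class of problems satisfying the assumptions of [19], we show that small gradient bias forces small critic approximation error (Lemma 3.2), and we characterize the unbiased critics (Corollary 3.3). (2) We prove that IDAC can need a nearly tabular critic at inverse-polynomial accuracy, and $k^{\Omega(\varepsilon^{-1/8})}$ features at fixed accuracy (Theorem 4.1). (3) When occupancy measures vary only by bounded factors, we obtain the tight count $k^{\Theta(\log(1/\varepsilon))}$ (Theorem 4.3).

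The lower bounds hold for the stochastic algorithm, from every initialization, and with an exact density oracle. The features may be designed with full knowledge of the dynamics and the policy class. The bounds concern the fixed linear critics analyzed in [19], and do not apply to nonlinear or policy-dependent critics.

## 2. Problem Formulation

We first recall the objective and the algorithm, then describe the problems used in our constructions.

### 2.1. The OIR and IDAC

Consider a finite MDP with positive costs $c$ and policies $\{\pi_\theta\}_{\theta\in\Theta}$. Let $d_\theta$ be the stationary state distribution, $H(\theta)$ its entropy, and $J(\theta)$ the average cost. For a fixed $\kappa\ge0$, the OIR is $\rho=J/(\kappa+H)$, with minimum $\rho^*$ on $\Theta$. We measure suboptimality by
$$\Delta(\theta)=\frac{J(\theta)}{\rho^*}-\kappa-H(\theta)=(\kappa+H(\theta))\Big(\frac{\rho(\theta)}{\rho^*}-1\Big).$$
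This is the additional entropy that $\pi_\theta$ would need in order to be optimal at its current cost. It does not change when costs are rescaled.

Given features $\phi:\mathcal S\to\mathbb R^N$, we study IDAC in the form analyzed in [19, §5.3]. Put $g^J_t=c(s_t,a_t)$ and $g^H_t=-\log d_{\theta_t}(s_t)$. For $\bullet\in\{J,H\}$, starting from $\mu^\bullet_{-1}>0$, the updates are
$$\mu^\bullet_t=(1-\alpha_t)\mu^\bullet_{t-1}+\alpha_tg^\bullet_t,\qquad \delta^\bullet_t=g^\bullet_t-\mu^\bullet_t+(\phi(s_{t+1})-\phi(s_t))^\top\omega^\bullet_t,$$
$$\omega^\bullet_{t+1}=\omega^\bullet_t+\alpha_t\delta^\bullet_t\phi(s_t),$$
$$\theta_{t+1}=\mathrm{Proj}_\Theta\Big[\theta_t-\beta_t\frac{\delta^J_t(\kappa+\mu^H_t)-\mu^J_t\delta^H_t}{(\kappa+\mu^H_t)^2}\nabla\log\pi_{\theta_t}(a_t|s_t)\Big].$$

The following assumption is in force throughout.

**Assumption 2.1.** The stepsizes are deterministic, nonincreasing, and in $(0,1]$. They satisfy $\sum\alpha_t=\sum\beta_t=\infty$, $\sum(\alpha_t^2+\beta_t^2)<\infty$, and $\beta_t/\alpha_t\to0$. The $N$ features are linearly independent, and their span does not contain the constant function $1$ on $\mathcal S$.

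Apart from the monotonicity and range of the stepsizes, these are the conditions of [19].

### 2.2. Hub Problems

A *hub problem* has states $\mathcal S=\{o\}\cup X$, consisting of a hub $o$ and $M=|X|$ leaves. Action $a$ at the hub stays there with probability $1/2$, and otherwise moves to a leaf drawn from a distribution $p_a$. Every leaf returns to the hub, and policies are uniform at the leaves.

The set $\Theta\subset\mathbb R^k$ is a polytope with nonempty interior that contains $0$. The map $\theta\mapsto\pi_\theta(\cdot|o)$ is affine, injective, and positive on $\Theta$. We require the leaf density to have the form
$$f_\theta(x):=M\sum_a\pi_\theta(a|o)p_a(x)=1+\theta^\top z(x)>0$$
for some $z:X\to\mathbb R^k$. A cost is *admissible* if it is positive and equals a constant $\ell$ at all leaves.

Write $\mathrm E$ for the uniform average over $X$, so that $\mathrm Ez=0$. Then $d_\theta(o)=2/3$ and $d_\theta(x)=f_\theta(x)/(3M)$, which gives
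$$H(\theta)=H_0-\tfrac13\mathrm E[f_\theta\log f_\theta],\qquad H_0=\tfrac23\log\tfrac32+\tfrac13\log 3M .$$
Also $H(\theta)\ge0.63$, since $H(\theta)$ is at least the entropy of $(2/3,1/3)$.

Every policy induces an ergodic chain whose mixing time is bounded by an absolute constant. The state-action occupancy measure is affine and injective in $\theta$, and $\rho$ is smooth. Hence Assumptions 5.1, 5.2, and 5.4 of [19] all hold.

## 3. Elements of Entropy Critic Bias

This section reduces non-convergence of IDAC to a question in linear approximation. Put $\bar\phi=\phi-\phi(o)$ and
$$V=\{\bar\phi^\top\omega:\omega\in\mathbb R^N\}\subseteq\mathbb R^X.$$
Assumption 2.1 gives $\dim V=N$. Every subspace of $\mathbb R^X$ arises in this way, by taking $\phi(o)=0$. The relative cost value function is constant on the leaves, so the cost critic is exact as soon as $1\in V$.

Let $\Pi_\theta$ be the orthogonal projection onto $V$ for the norm $\|v\|_\theta^2=\mathrm E[f_\theta v^2]$. Define the residual, the approximation error, and the bias vector by
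$$r_\theta=\log f_\theta-\Pi_\theta\log f_\theta,\qquad\mathcal E(\theta)=\|r_\theta\|_\theta^2,\qquad B(\theta)=\mathrm E[z\,r_\theta].$$

### 3.1. The Mean Actor Update

The actor moves only at the successive hub visits $T_0<T_1<\cdots$. Write $\bar\theta_j,\bar\alpha_j,\bar\beta_j$ for the values at time $T_j$, and put $\ell_0=\kappa+\log3M$.

**Lemma 3.1.** *For any admissible cost, almost surely,*
$$\bar\theta_{j+1}=\mathrm{Proj}_\Theta\big[\bar\theta_j+\tfrac32\bar\beta_j(F(\bar\theta_j)+\zeta_j+e_j)\big],\tag{3.1}$$
*where $\sum\bar\beta_j=\infty$, the series $\sum\bar\beta_j\zeta_j$ converges, $e_j\to0$, and*
$$F(\theta)=-\frac1{\kappa+H}\Big(\nabla J+\tfrac13\mathrm E\big[z\,\Pi_\theta(\rho\log f_\theta+\ell-\rho\ell_0)\big]\Big).\tag{3.2}$$

*Proof.* Since $j\le T_j\le2j+1$, monotonicity gives $\sum\bar\alpha_j=\sum\bar\beta_j=\infty$. Constants in this proof may depend on the problem, the features, and the initialization.

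Consider either critic, with signal $g$ of long-run mean $\bar g\in\{J,H\}$, and let $U_j=(\mu_{T_j-1},\omega_{T_j})$. First freeze $\theta,\mu,\omega$ and the stepsize until the next hub visit. The value terms in the sum of the TD errors then telescope, so the mean increments of $\mu$ and $\omega$ are $\bar\alpha_j$ times
$$\tfrac32(\bar g-\mu)\qquad\text{and}\qquad\tfrac32(\bar g-\mu)\phi(o)+\tfrac12\mathrm E\big[f_\theta\bar\phi\,(g-\mu-\bar\phi^\top\omega)\big].$$
This field equals $-A(\theta)(U-U^\circ(\theta))$. Here $U^\circ=(\bar g,\omega_\theta)$ is Lipschitz in $\theta$, and
$$\bar\phi^\top\omega_\theta=\Pi_\theta(g-\bar g).\tag{3.3}$$
The matrix $A(\theta)$ is block triangular, with diagonal blocks $3/2$ and $\frac12\mathrm E[f_\theta\bar\phi\bar\phi^\top]$. If the $\mu$ coordinate is given enough weight in the inner product, there is thus a $\gamma>0$ with $\langle Y,A(\theta)Y\rangle\ge\gamma|Y|^2$ for all $Y$ and all $\theta\in\Theta$.

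Unfreezing changes the increment by $O(\nu_j(1+|U_j|))$, where
$$\nu_j=\bar\alpha_j^2+\bar\beta_j^2+\alpha_{T_j}-\alpha_{T_j+1}$$
is summable. The averages $\mu_t^J,\mu_t^H$ stay in a compact subset of $(0,\infty)$, so the actor moves by $O(\bar\beta_j(1+|U_j|))$. Therefore $Y_j=U_j-U^\circ(\bar\theta_j)$ satisfies
$$Y_{j+1}=Y_j-\bar\alpha_jA(\bar\theta_j)Y_j+\bar\alpha_jn_j+O\big((\bar\beta_j+\nu_j)(1+|Y_j|)\big),$$
with martingale differences $n_j=O(1+|Y_j|)$.

Fix $\delta>0$ and put $W_j=(|Y_j|-\delta)_+^2$, a function of $Y_j$ with Lipschitz gradient. For large $j$, the $\bar\beta_j$ term is at most half the restoring drift whenever $|Y_j|\ge\delta$. Hence, conditionally on the history at time $T_j$,
$$\mathbb E[W_{j+1}\mid\mathcal F_{T_j}]\le W_j-\gamma\bar\alpha_jW_j+C_\delta\nu_j(1+W_j).$$
By the Robbins–Siegmund theorem [18], almost surely $W_j$ converges and $\sum\bar\alpha_jW_j<\infty$. So $W_j\to0$. Since $\delta$ was arbitrary, $Y_j\to0$.

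Replacing both critics by their limits now changes the actor's direction by $o(1)$. The resulting direction is bounded, so its centered part, weighted by $\bar\beta_j$, is an $L^2$-bounded martingale series. Its conditional mean is
$$-\frac1{\kappa+H}\Big(\tfrac32\nabla J+\tfrac12\mathrm E\big[z\,\bar\phi^\top(\omega^J_\theta-\rho\,\omega^H_\theta)\big]\Big).$$
Substituting (3.3) and $J=\rho(\kappa+H)$ gives $\frac32F$. ∎

The projection formula (3.3) reflects the reversibility of the chain; compare [17]. When $1\in V$, equation (3.2) becomes
$$F=-\nabla\rho+\frac{\rho}{3(\kappa+H)}B.\tag{3.4}$$
Thus $B$ is a scalar multiple of the gradient bias $\epsilon_\theta$ of [19].

### 3.2. Small Bias Forces Small Approximation Error

The vector $B(\theta)$ records only $k$ correlations of the $M$-dimensional residual. Carefully chosen features might conceivably make all of them vanish while leaving a large residual. The next lemma rules this out.

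**Lemma 3.2.** *For every subspace $V$ and every $w\in\Theta$,*
$$\max_{0\le\tau\le1}w^\top B(\tau w)\ \ge\ \frac{\mathcal E(w)}{2\,(1+\log\max_xf_w(x))}.$$

*Proof.* Let $\psi=w^\top z$ and $\Psi=\max\psi$. The case $\psi=0$ is trivial, so assume $\Psi>0$. Along the ray, write $f=1+\tau\psi$, $r=r_{\tau w}$, $\mathcal E=\mathcal E(\tau w)$, and $b(\tau)=\mathrm E[\psi r]$.

The derivative of $\Pi_{\tau w}\log f$ lies in $V$, because $V$ is fixed. It is therefore orthogonal to $r$, and
$$\frac{d\mathcal E}{d\tau}=\mathrm E[\psi r^2]+2\,\mathrm E\Big[fr\,\frac\psi f\Big]=\mathrm E[\psi r^2]+2b(\tau).$$
Since $\psi/f\le\Psi/(1+\tau\Psi)$, it follows that
$$\frac d{d\tau}\,\frac{\mathcal E}{1+\tau\Psi}\le\frac{2b(\tau)}{1+\tau\Psi}.$$
At $\tau=0$ we have $\mathcal E=b=0$. Integrate over $[0,1]$ and use $(1+\Psi)\log(1+\Psi)/\Psi\le1+\log(1+\Psi)$. ∎

A first consequence is an actor-critic counterpart of the partition theorems in [14, 15, 16].

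**Corollary 3.3.** *Suppose $1\in V$. Then $B$ vanishes on $\Theta$ if and only if $V$ contains every function of $z(x)$. In particular, if $z$ is injective, only the tabular critic is unbiased.*

*Proof.* If $B\equiv0$, Lemma 3.2 gives $\log f_\theta\in V$ on $\Theta$. By analyticity, this extends to the open convex set $\{\theta:f_\theta>0\}$. Differentiating at $0$ shows that $V$ contains all monomials in $z$. On a finite set, these span all functions of $z$. Conversely, if $V$ contains those functions, then $r_\theta=0$. ∎

### 3.3. From Bias to Non-Convergence

We now choose a cost that places the optimum at a point of large bias. Fix $w\in\Theta$ and $\theta^*=\tau w$ with $\tau\in[0,1]$. Put $\psi=w^\top z$, and use the subscript $*$ for $\theta^*$. Call an admissible cost *aligned* if $\ell=\ell_0$ and
$$\sum_a\pi_\theta(a|o)c(o,a)=\kappa+\log\tfrac32-\tfrac12\mathrm E[f_\theta\log f_*]+\tfrac32u(\theta),\tag{3.5}$$
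where $u$ is linear, $u\ge0$ on $\Theta$, and $u(w)=0$. For such a cost,
$$J(\theta)-\kappa-H(\theta)=\tfrac13\mathrm E[f_\theta\log(f_\theta/f_*)]+u(\theta).$$
The right side is nonnegative and vanishes at $\theta^*$. Hence $\theta^*$ is optimal, $\rho^*=1$, and both sides equal $\Delta(\theta)$. With Pinsker's inequality, this gives
$$\mathrm E|f_\theta-f_*|\le\sqrt{6\Delta(\theta)},\qquad u(\theta)\le\Delta(\theta).\tag{3.6}$$

**Lemma 3.4.** *Suppose the cost is aligned, $\mathrm E\psi^2\le2$, and $b=w^\top B(\theta^*)>0$. Put $\mathcal I=\mathrm E[\psi^2/f_*]$ and let*
$$0<\varepsilon\le\xi\le\min\{1/3,\ b/(25\sqrt{\mathcal I})\}.$$
*Assume that every $\theta\in\Theta$ with $\Delta(\theta)\le\varepsilon$ satisfies*

*(i) $\max_x|f_\theta(x)/f_*(x)-1|\le\xi$, and*

*(ii) $\theta+sw\in\Theta$ for some $s>0$.*

*Then almost surely $\Delta(\theta_t)>\varepsilon$ for infinitely many $t$.*

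*Proof.* Fix such a $\theta$, and let $h=\log f_\theta-(\rho-1)(\ell_0-\log f_\theta)$. Equations (3.2) and (3.5) give
$$3(\kappa+H)\,w^\top F(\theta)=b-\mathrm E[\psi v],$$
where
$$v=\Pi_\theta h-\Pi_*\log f_*=\Pi_\theta\log(f_\theta/f_*)+\Pi_\theta r_*+\Pi_\theta(h-\log f_\theta).$$
We bound the three terms in turn.

First, the inequality $s\log^2s\le(s-1)^2$ gives $\|\log(f_\theta/f_*)\|_\theta\le\xi$. It also gives $\|r_*\|_*\le\|\log f_*\|_*\le\sqrt2$.

Second, for any $v'\in V$,
$$\mathrm E[f_\theta v'r_*]=\mathrm E[(f_\theta-f_*)v'r_*]\le\xi\|v'\|_*\|r_*\|_*\le\sqrt3\,\xi\|v'\|_\theta .$$
Thus $\|\Pi_\theta r_*\|_\theta\le\sqrt3\,\xi$.

Third, under the density $f_\theta$, the function $\ell_0-\log f_\theta=\kappa-\log d_\theta$ has mean in $[0,\kappa+3H]$. Its standard deviation is at most $\|\log f_\theta\|_\theta\le\xi+\sqrt{8/3}\le2\le4H$. Therefore
$$\|h-\log f_\theta\|_\theta\le7(\rho-1)(\kappa+H)=7\Delta(\theta)\le7\xi.$$

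Altogether $\|v\|_\theta\le10\xi$, and Cauchy–Schwarz yields $|\mathrm E[\psi v]|\le10\xi\sqrt{3\mathcal I/2}\le b/2$. So $w^\top F\ge b/(6(\kappa+H_0))$ throughout $\{\Delta\le\varepsilon\}$.

Suppose the iterates eventually remain in this set. By (ii) applied at $\bar\theta_{j+1}$, the projection in (3.1) does not decrease the inner product with $w$. Summing (3.1) then gives $w^\top\bar\theta_j\to\infty$, which contradicts the compactness of $\Theta$. ∎

## 4. Theoretical Results

In §4.1 we show that convexity of the occupancy set does not prevent the critic from having to be nearly tabular. In §4.2 we determine the feature count when the leaf densities stay close to $1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\chi_T(x)=\prod_{i\in T}x_i$.

### 4.1. Nearly Tabular Critics Can Be Necessary

Let $12\le m\le n$, with $m$ divisible by $4$. We define a hub problem $\mathcal P(n,m)$ with $k=1+\binom n2$ parameters, written $\theta=(\theta^0,(\theta^{ij})_{i<j})$.

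The leaves are the points of $\{\pm1\}^n$ with $x$ and $-x$ identified, so $M=2^{n-1}$. The leaf density is
$$f_\theta(x)=1+\sum_{i<j}\theta^{ij}x_ix_j.$$
Let $\mathcal Y$ be the set of $y\in\{0,\pm1\}^n$ with exactly $m$ nonzero entries. For $y\in\mathcal Y$, put
$$w_y=\Big(\frac m{m+1},\Big(\frac{2y_iy_j}{m+1}\Big)_{i<j}\Big),\qquad\text{so that}\qquad f_{w_y}(x)=\frac{1+(y^\top x)^2}{m+1}.$$
The parameter set is
$$\Theta=\Big\{\theta\in\mathrm{cone}\{w_y:y\in\mathcal Y\}:\ \theta^0\le2,\ \ \min_xf_\theta(x)\ge\frac1{2(m+1)}\Big\}.$$
This polytope contains $0$ and every $w_y$. It has nonempty interior because $\sum_yw_yw_y^\top$ is diagonal and positive definite.

The actions are pairs $(x,\iota)\in X\times\{0,1\}$, and $p_{(x,\iota)}$ is the point mass at $x$. The hub policy is
$$\pi_\theta((x,1)|o)=\frac{1+\theta^0}{8(m+1)M},\qquad\pi_\theta((x,0)|o)=\frac{f_\theta(x)}M-\pi_\theta((x,1)|o).$$
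It is affine, injective, and positive on $\Theta$.

Each density in this problem is a quadratic polynomial. The proof below shows that the logarithms of these densities nevertheless have substantial Fourier weight in high degrees.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\kappa\ge0$ and any $N$ features on $\mathcal P(n,m)$, where either*

*(a) $N\le\frac12\binom n{m/2}$, or*

*(b) $m=n$ and $N\le0.99M$.*

*Then there is an admissible cost such that, from every initialization, IDAC almost surely has $\Delta(\theta_t)>c_0m^{-8}$ for infinitely many $t$.*

*Proof.* **Step 1: Fourier coefficients.** Let $S=x_1+\dots+x_m$. For even $D\in[2,m]$, let $\hat h_D$ be the coefficient of $\log(1+S^2)$ on a character of degree $D$ in these variables. We have
$$\log(1+S^2)=2\int_0^\infty(1-\cos sS)\,\frac{e^{-s}}s\,ds,\qquad\mathrm E[\chi_Te^{\mathrm isS}]=(\mathrm i\sin s)^D\cos^{m-D}s$$
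for $T\subseteq[m]$ of size $D$. Both exponents are even, and $e^{-s}/s\ge1/8$ on $(0,\pi/2]$. Hence
$$|\hat h_D|=2\int_0^\infty\sin^Ds\,\cos^{m-D}s\,\frac{e^{-s}}s\,ds\ge\frac14\int_0^{\pi/2}\sin^Ds\,\cos^{m-D}s\,ds.$$
Average the last integrand with its reflection under $s\mapsto\pi/2-s$ and apply the AM–GM inequality. The integral is then at least
$$\int_0^{\pi/2}(\sin s\cos s)^{m/2}ds=2^{-m/2}\int_0^{\pi/2}\sin^{m/2}s\,ds\ge2^{-m/2}\sqrt{\frac\pi{m+2}},$$
by Wallis' bound. Consequently
$$\hat h_D^2\ge\frac1{16m2^m}.\tag{4.1}$$

**Step 2: a point of large bias.** The characters $\chi_T$ with $|T|$ even form an orthonormal basis of $\mathbb R^X$ under $\mathrm E$. Let $v_T\in[0,1]$ be the squared norm of the projection of $\chi_T$ onto $V$, so that $\sum_Tv_T=N$.

Draw $y$ uniformly from $\mathcal Y$. A given $T$ of size $D\le m$ lies in the support of $y$ with probability $P_D=\binom mD/\binom nD$, which is nonincreasing in $D$. For $2\le D\le m$, the coefficient of $\log f_{w_y}$ on $\chi_T$ is $\hat h_D\prod_{i\in T}y_i$. The random signs make products of distinct coefficients have mean zero. So in the unweighted norm, (4.1) gives
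$$\mathbb E_y\,\mathrm{dist}^2(\log f_{w_y},V)\ge\frac1{16m2^m}\sum_{\substack{2\le|T|\le m\\|T|\text{ even}}}P_{|T|}(1-v_T).$$

In case (a), keep only the terms with $|T|\ge m/2$. Let $Q=\sum_{D\ge m/2,\ D\text{ even}}\binom mD$, which is at least both $2^{m-2}$ and $\binom m{m/2}$. The sum is at least $Q-NP_{m/2}\ge Q/2\ge2^{m-3}$.

In case (b), every $P_D$ equals $1$, and the sum is at least $M-1-N\ge2^m/400$.

Since $f_{w_y}\ge1/(m+1)$, in both cases some $y$ has $\mathcal E(w_y)\gtrsim m^{-2}$. Fix this $y$ and put $w=w_y$. As $\max f_w\le m$, Lemma 3.2 provides $\theta^*=\tau w$ with
$$b=w^\top B(\theta^*)\gtrsim\frac1{m^2\log m}.\tag{4.2}$$

**Step 3: an aligned cost.** Let $Z=(y^\top x)^2/m$. By symmetry, $\mathrm E[x_ix_j\mid Z]=y_iy_j(Z-1)/(m-1)$ for $i\ne j$. Therefore
$$\mathrm E[f_\theta\mid Z]=1+q(\theta)(Z-1),\qquad q(\theta)=\frac1{m-1}\sum_{i<j}\theta^{ij}y_iy_j.$$
We have $q(w)=m/(m+1)$. For $y'\in\mathcal Y\setminus\{\pm y\}$, the sum $\sum_{i\ne j}y'_iy'_jy_iy_j$ is at most $(m-1)(m-2)$, so $q(w_{y'})\le(m-2)/(m+1)$. Thus the linear function $u=(\theta^0-q)/100$ satisfies
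$$u(w)=0,\qquad u(w_{y'})\ge\frac1{50(m+1)}\quad(y'\ne\pm y).\tag{4.3}$$

Put $L_0=\mathrm E\log f_*$ and $L_1=\mathrm E[Z\log f_*]$. Since $f_*$ is a nondecreasing function of $Z$ and $\mathrm EZ=1$, we have $L_1\ge L_0$ and
$$\mathrm E[f_\theta\log f_*]=L_1-(1-q(\theta))(L_1-L_0).$$
Let $g=\mathbf 1\{Z=0\}/\mathrm E[\mathbf 1\{Z=0\}]$. Under $\pi_\theta(\cdot|o)$, the means of $g(x)$ and $8(m+1)\iota$ are $1-q(\theta)$ and $1+\theta^0$. Hence (3.5) holds for the cost with $\ell=\ell_0$ and
$$c(o,(x,\iota))=\kappa+\log\tfrac32-\frac{L_1}2+\frac{L_1-L_0}2g(x)+\frac3{200}\big(8(m+1)\iota+g(x)-2\big).$$

It remains to check positivity. Gibbs' inequality gives $L_1\le\mathrm E[Z\log Z]$. Haagerup's sharp Khintchine inequality [6] states that $\mathrm EZ^{p/2}\le\mathbb E|\mathsf G|^p$ for all $p\ge2$, where $\mathsf G$ is standard normal. Equality holds at $p=2$, and differentiating there gives
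$$\mathrm E[Z\log Z]\le\mathbb E[\mathsf G^2\log\mathsf G^2]=2-\gamma_{\rm Euler}-\log2<0.73.$$
So every hub cost exceeds $0.405-0.365-0.03>0$.

**Step 4: the hypotheses of Lemma 3.4.** The function $\psi=m(Z-1)/(m+1)$ has $\mathrm E\psi^2=2m(m-1)/(m+1)^2\in[1,2]$ and $\mathrm E\psi^4\lesssim1$. Hölder's inequality then gives $\mathrm E|\psi|\gtrsim1$. Also $f_*\ge1/(m+1)$, so $\mathcal I\le2(m+1)$. Considering the two signs of $\psi$ separately shows that $|\psi|/f_*\le m+1$. By (4.2), we may take $\xi=c_1m^{-3}$ for a small absolute constant $c_1$.

Suppose $\Delta(\theta)\le\varepsilon$. Write $\theta=\lambda w+\sum_{y'\ne\pm y}\lambda_{y'}w_{y'}$ with nonnegative coefficients, so that
$$f_\theta-f_*=(\lambda-\tau)\psi+\sum\lambda_{y'}(f_{w_{y'}}-1).$$
By (3.6) and (4.3), $\sum\lambda_{y'}\le50(m+1)\varepsilon$. Each $|f_{w_{y'}}-1|$ has mean at most $2$ and maximum at most $m$. Using (3.6) again,
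$$|\lambda-\tau|\lesssim\sqrt\varepsilon+m\varepsilon,\qquad\max|f_\theta/f_*-1|\lesssim m\sqrt\varepsilon+m^3\varepsilon.$$

Take $\varepsilon=c_0m^{-8}$ with $c_0$ small enough. Then $\varepsilon\le\xi$ and (i) holds. Moreover $\theta^0\le\lambda+\sum\lambda_{y'}<2$ and $f_\theta\ge\frac23f_*>\frac1{2(m+1)}$. Since $w$ belongs to the cone, (ii) holds as well. Lemma 3.4 completes the proof. ∎

In case (b), the relative gap $\rho(\theta_t)/\rho^*-1$ exceeds $c_0n^{-8}/(\kappa+n)$ infinitely often, while $|\mathcal S|=2^{n-1}+1$. This feature count is within one percent of the largest possible, because $M$ features remove all bias. In case (a), taking $m$ of order $\varepsilon^{-1/8}$ and any $n\ge m^2$ shows that accuracy $\varepsilon$ requires $k^{\Omega(\varepsilon^{-1/8})}$ features.

**Remark 4.2.** The cost is chosen after the features. Features that know the cost can encode its solution, since including $1$ and $\log f_*$ in $V$ gives $B(\theta^*)=0$. Even such features cannot make the bias uniformly small, because (4.2) does not involve the cost. Under (a) or (b), with $1\in V$, equation (3.4) and the bound $\|w\|^2\le3$ give
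$$\sup_{\theta\in\Theta}\frac{\|\epsilon_\theta\|}{\rho(\theta)}\gtrsim\frac1{(\kappa+n)\,m^2\log m}\qquad\text{for every admissible cost.}$$

### 4.2. Tight Bounds for Nearly Uniform Leaf Densities

It is suggested in [19, §5.2] that the OIR may be easier to optimize when every policy has high occupancy entropy. We now show that uniform bounds on the leaf densities do reduce the feature count, although it remains superpolynomial.

**Theorem 4.3.** *Let $0<\eta\le1/2$, $2\le m\le k$, and $\kappa\ge0$.*

*(a) Consider a hub problem with $|f_\theta-1|\le\eta$ on $\Theta$. Suppose $\mathrm E[zz^\top]$ has condition number $\Lambda$, with $\Lambda\eta^{4m-2}\le1/8$. Let $V$ contain the polynomials in $z$ of degree less than $m$, which takes at most $\binom{k+m-1}{m-1}$ features. Then for every admissible cost, almost surely,*
$$\limsup_t\Delta(\theta_t)\le4\Lambda\eta^{4m-2}.$$

*(b) There is such a problem with $\Lambda=1$, with $2k+1$ actions, and with a transition kernel of rank at most $k+2$, for which the following holds. For any $N\le\frac12\binom km$ features, there is an admissible cost such that, from every initialization, almost surely,*
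$$\limsup_t\Delta(\theta_t)\ge c_2^m\eta^{4m-2},$$
*where $c_2>0$ is an absolute constant.*

*Proof of (a).* Let $\sigma_-$ and $\sigma_+$ be the extreme eigenvalues of $\mathrm E[zz^\top]$. Truncating the Taylor series of $\log f_\theta$ gives $\|r_\theta\|_\theta\le\eta^m/(m(1-\eta))\le\eta^m$. For a unit vector $e$,
$$\frac{e^\top z}{f_\theta}=e^\top z\sum_{j=0}^{m-2}(1-f_\theta)^j+\frac{e^\top z\,(1-f_\theta)^{m-1}}{f_\theta}.$$
The $f_\theta$-weighted inner product of the left side with $r_\theta$ is $e^\top B(\theta)$. The first term on the right lies in $V$, so it contributes zero. Cauchy–Schwarz on the second term gives
$$\|B(\theta)\|^2\le2\sigma_+\eta^{4m-2}.\tag{4.4}$$

Let $\theta^*$ be optimal, and define
$$G=\nabla H-\nabla J/\rho,\qquad\Gamma=(\kappa+H(\theta^*))(1-\rho^*/\rho).$$
Since $J$ is affine, direct substitution gives
$$G^\top(\theta^*-\theta)=\Gamma+\tfrac13\mathrm E[f_*\log(f_*/f_\theta)]\ge\Gamma+\tfrac{\sigma_-}9\|\theta^*-\theta\|^2.$$
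The inequality uses $(s\log s)''\ge2/3$ on $(0,3/2]$. Let $[\cdot]_\theta$ denote projection onto the tangent cone of $\Theta$ at $\theta$. The left side is at most $\|[G]_\theta\|\,\|\theta^*-\theta\|$, so
$$\Gamma\le\frac9{4\sigma_-}\|[G]_\theta\|^2.\tag{4.5}$$

We use the pathwise ODE theorem for projected stochastic approximation on a polytope ([11]; [12, §§5.2–5.3]). For continuous $F$ and vanishing stepsizes, the conclusions of Lemma 3.1 imply the following. Through each limit point of (3.1) passes a solution of $\dot\theta=[F(\theta)]_\theta$ that is defined for all real times and stays in the limit set.

By (3.4), such a solution has $\dot\theta=\frac\rho{\kappa+H}v$ almost everywhere, where $v=[G+B/3]_\theta$. Since $(G+B/3)^\top v=\|v\|^2$,
$$\dot\rho=-\Big(\frac\rho{\kappa+H}\Big)^2G^\top v\le-\Big(\frac\rho{\kappa+H}\Big)^2\|v\|\Big(\|v\|-\frac{\|B\|}3\Big).$$
If $\Gamma>2\Lambda\eta^{4m-2}$, then (4.4) and (4.5) give $\|[G]_\theta\|>2\|B\|/3$. Hence $\|v\|>\|B\|/3$ and $\dot\rho<0$. This cannot occur at a maximizer of $\rho$ on the limit set, because the solution through that point would have had larger $\rho$ just before. As $\Gamma$ increases with $\rho$, we conclude that $\Gamma\le2\Lambda\eta^{4m-2}\le1/4$ on the whole limit set.

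On that set $\rho/\rho^*\le5/3$, since $H\ge0.63$. Also $|H-H(\theta^*)|\le\eta^2/3\le1/12$. Therefore
$$\Delta=\frac\rho{\rho^*}\cdot\frac{\kappa+H}{\kappa+H(\theta^*)}\cdot\Gamma\le\frac53\cdot\frac65\cdot\Gamma\le4\Lambda\eta^{4m-2}.\qquad∎$$

*Proof of (b).* Take $X=\{\pm1\}^k$ and actions $\{0,\pm1,\dots,\pm k\}$. Let $p_0$ be uniform and $p_{\pm i}(x)=2^{-k}(1\pm2\eta x_i)$. On $\Theta=\{\theta\ge0:\sum_i\theta^i\le1\}$, define
$$\pi_\theta(i|o)=\frac{\theta^i}2+\frac1{4k+2},\qquad\pi_\theta(-i|o)=\frac1{4k+2}\qquad(1\le i\le k),$$
and give the remaining probability to action $0$. Then $z=\eta x$, so $|f_\theta-1|\le\eta$ and $\Lambda=1$. Each row of the transition kernel is a combination of the point mass at $o$ and an affine function on $X$. So the kernel has rank at most $k+2$.

For an $m$-element set $I\subseteq[k]$, put $w_I=\mathbf 1_I/(2m)$ and $s=\eta/(2m)$. The degree-$m$ Fourier part of $\log f_{w_I}$ is $\hat h\chi_I$ for a scalar $\hat h$. Write each of the $m$ differences defining $\hat h$ as an integral of a derivative. With independent $U_i$ uniform on $[-1,1]$, Jensen's inequality gives
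$$|\hat h|=(m-1)!\,s^m\,\mathbb E\Big(1+s\sum_{i=1}^mU_i\Big)^{-m}\ge(m-1)!\,s^m\ge\frac1m\Big(\frac\eta{2e}\Big)^m\ge\Big(\frac\eta9\Big)^m.$$

The projection of $V$ onto the span of the $\binom km$ characters of degree $m$ has dimension at most $\frac12\binom km$. So some $\chi_I$ has squared distance at least $1/2$ from it. Put $w=w_I$. Since $3/4\le f_w\le5/4$, we obtain $\mathcal E(w)\ge\frac38(\eta/9)^{2m}$. Lemma 3.2 then provides $\theta^*=\tau w$ with $b\ge\frac17(\eta/9)^{2m}$.

Set $\ell=\ell_0$ and
$$c(o,a)=\kappa+\log\tfrac32-\tfrac12\sum_xp_a(x)\log f_*(x)+\tfrac18\,\mathrm{sign}(a)\,\mathbf 1\{|a|\notin I\}.$$
This cost is positive because $f_*\le5/4$. It is aligned, with $u(\theta)=\frac1{24}\sum_{i\notin I}\theta^i$.

Both $\mathrm E\psi^2$ and $\mathcal I$ are at most $\eta^2$, so we may take
$$\xi=\frac{(\eta/9)^{2m}}{175\,\eta},\qquad\varepsilon=\Big(\frac\xi{15m}\Big)^2.$$
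Suppose $\Delta(\theta)\le\varepsilon$. By (3.6), each coordinate of $\eta(\theta-\theta^*)=\mathrm E[(f_\theta-f_*)x]$ has magnitude at most $\sqrt{6\varepsilon}$, and $\sum_{i\notin I}\theta^i\le24\varepsilon$. Hence
$$\max|f_\theta-f_*|=\eta\|\theta-\theta^*\|_1\le m\sqrt{6\varepsilon}+12\varepsilon\le\xi/4.$$
This proves (i) of Lemma 3.4. It also gives $\sum_i\theta^i\le1/2+\xi/(4\eta)<1$, which proves (ii). Since $\varepsilon\ge c_2^m\eta^{4m-2}$ for an absolute $c_2>0$, the claim follows. ∎

Fix $\eta=1/2$, and let $\varepsilon$ be small with $\log(1/\varepsilon)\le\sqrt k$. Apply each part with a suitable $m=\Theta(\log(1/\varepsilon))$. On the problem in (b), the least number of features that achieves accuracy $\varepsilon$ for all admissible costs is then
$$k^{\Theta(\log(1/\varepsilon))}.$$
The two parts also match in the power of $\eta$. For fixed $m$, increasing the number of features from order $k^{m-1}$ to $\frac12\binom km$ improves the worst-case accuracy by at most a constant factor.

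## 5. Conclusion

Convexity of the occupancy set makes the OIR landscape benign, but an entropy critic must represent the logarithms of those occupancy measures. We have shown that this can require a nearly tabular critic, and that it requires quasi-polynomially many features even in well-conditioned, low-rank problems. The near-optimality guarantee for IDAC therefore cannot be strengthened to one that uses $\mathrm{poly}(k,\log|\mathcal S|,1/\varepsilon)$ fixed, cost-independent features.

Policy-dependent features are a natural way around the obstruction, since on hub problems the two features $1$ and $\log f_\theta$ make the residual vanish. We have not optimized the exponent $8$ in Theorem 4.1. It also remains open whether, without bounds on the densities, a number of features polynomial in $k$ suffices at each fixed accuracy.
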